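# A Short Proof of Asymptotic Normality for Local Constant Estimators in Stochastic Frontier Models, with Corrected Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simar, Van Keilegom and Zelenyuk estimate inefficiency in a nonparametric stochastic frontier model by smoothing squared and cubed regression residuals. Their main result is the asymptotic normality, in the local constant case, of these two moment estimators and of the resulting elasticity estimator. We derive all three limits from one expansion, under explicit kernel, smoothness and moment conditions, and over their entire range of bandwidths. The proof uses elementary moment bounds and Lindeberg's theorem. It needs no uniform convergence rate, no stochastic equicontinuity and no lower bound on the first-stage denominators. The rates of convergence and the variance for the second moment agree with theirs. Their variances for the third moment and for the elasticity omit a first-stage term and are false in general. We give the correct variances and a counterexample.

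**Key Words:** Stochastic Frontier Analysis, Nadaraya-Watson Estimator, Conditional Skewness, Two-Step Estimation.

**JEL Classification:** C13, C14

## 1 The Background and The Model

Stochastic frontier analysis, which began with Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977), splits the gap between observed and attainable output into inefficiency and noise. Collect the $p$ inputs and the $d$ environmental variables in $T=(X,Z)\in\mathbb R^q$, where $q=p+d$, and let $f$ be the density of $T$. We observe i.i.d. copies $(T_i,Y_i)$, $i=1,\dots,n$, from the model

$$Y=m(T)-U+V. \tag{1.1}$$

The frontier $m$ is unknown. Given $T$, the inefficiency $U\ge0$ and the noise $V$ are independent, and $V$ is symmetric about zero. Any conditional skewness of $Y$ therefore comes from $U$.

Simar, Van Keilegom and Zelenyuk (2014, 2017), hereafter SVZ, exploit this fact in two steps. They estimate the regression of $Y$ on $T$, and then regress powers of the residuals on $T$. Parmeter et al. (2024) develop inference in this framework. SVZ support their three limit laws by separate expansions, which they describe as heuristic. These rest on the uniform rates of Masry (1996) and on an unproved bound for the increments of the first-stage error. We know of no other proof of the results for the third moment and the elasticity. Our comments on SVZ refer to the 2014 discussion paper; we have not examined the journal version.

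Our starting point is that the second step only averages the first-stage errors. It is therefore enough to control the error at one data point, in expectation. A Nadaraya-Watson estimate is a convex combination of the responses, so Jensen's inequality bounds its moments, however small its denominator may be. One algebraic identity turns this crude bound into a linear expansion. That expansion serves for both moments and for the derivative, with only the power and the weight function changing.

The individual tools are known. Smoothing squared residuals was studied by Hall and Carroll (1989), and Fan and Yao (1998) showed, for local linear fits, that estimating the mean has no first-order effect on it. Expanding the Nadaraya-Watson ratio with the ratio itself left in the remainder is an idea of Collomb; see Doukhan and Lang (2009). We project a double sum as in Hoeffding (1948) and Powell, Stock and Stoker (1989). The convolution kernel that results is familiar from "twicing" (Stuetzle and Mittal, 1979). None of the results of these papers is assumed below.

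Section 2 states the theorem for the moments, and Section 3 the theorem for the elasticity. Section 4 shows by an example that two of the variances in SVZ must be changed. Section 5 concludes, and Appendix A contains the proofs.

## 2 The Conditional Moments

### 2.1 The estimators

Put $r_1(t)=E(Y|T=t)$, $\varepsilon=Y-r_1(T)$, and $r_j(t)=E(\varepsilon^j|T=t)$ for $j\ge2$. For a bandwidth $h=h_n$ and a function $L$ on $\mathbb R^q$, write $L_h(t)=h^{-q}L(t/h)$. With kernels $G$ and $K$, and the convention $0/0=0$, the estimators are

$$\widehat r_1(t)=\frac{\sum_iG_h(T_i-t)Y_i}{\sum_iG_h(T_i-t)},\qquad 
\widehat r_j(t)=\frac{\sum_iK_h(T_i-t)\,\widehat\varepsilon_i^{\,j}}{\sum_iK_h(T_i-t)},\quad j=2,3, \tag{2.1}$$

where $\widehat\varepsilon_i=Y_i-\widehat r_1(T_i)$. The appendix of SVZ treats $G=K$.

SVZ leave part of their regularity conditions implicit. We use the following, at a fixed point $t_0$.

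**(A1)** $K$ and $G$ are products of univariate even probability densities $g$ with $\int g^2<\infty$ and $\int v^2g(v)\,dv<\infty$.

**(A2)** The functions $f$ and $E(|Y|^7|T=\cdot)$ are bounded, and $f(t_0)>0$.

**(A3)** The functions $f,r_1,r_2,r_3$ are twice continuously differentiable near $t_0$, and $r_4,r_6$ are continuous at $t_0$.

The factors in (A1) may differ, so bandwidths that are constant multiples of $h$ are covered in each coordinate and each stage. If the kernels have compact support, only data within $O(h)$ of $t_0$ are used, and the bounds in (A2) are needed only near $t_0$.

### 2.2 The limit law

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mathbb R^q)$, and let $*$ denote convolution. Define $c_j(t)=jE(\varepsilon^{j-1}|T=t)$, so that

$$c_2=0,\qquad c_3=3r_2.$$

With all moment functions evaluated at $t_0$, set

$$v_j(L)=(r_{2j}-r_j^2)\|L\|^2-2c_jr_{j+1}\langle L,L*G\rangle+c_j^2r_2\|L*G\|^2. \tag{2.2}$$

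**Theorem 2.1.** *Assume (A1)–(A3), $nh^q\to\infty$ and $nh^{q+4}\to0$. Then, for $j=2,3$,*

$$(nh^q)^{1/2}\big(\widehat r_j(t_0)-r_j(t_0)\big)\xrightarrow{\mathcal L}N\big(0,\;v_j(K)/f(t_0)\big).$$

SVZ require the stronger condition $nh^q/(\log n)^4\to\infty$. For $j=2$ we have $v_2(K)=(r_4-r_2^2)\|K\|^2$, which gives their variance.

## 3 The Elasticity of Mean Inefficiency

Let $\psi_\ell$ be the $\ell$th coordinate of $t_0$, and $\partial_\ell$ the corresponding partial derivative. Suppose that the law of $U$ given $T=t$ belongs to a scale family with scale $\sigma_U(t)$. Then $E(U|T=t)$ is proportional to $\sigma_U(t)$, and $r_3(t)$ is proportional to $\sigma_U^3(t)$. If $r_3(t_0)\ne0$, the elasticity of mean inefficiency and its estimator are thus

$$\xi=\frac{\psi_\ell}{3}\,\frac{\partial_\ell r_3(t_0)}{r_3(t_0)},\qquad 
\widehat\xi=\frac{\psi_\ell}{3}\,\frac{\partial_\ell\widehat r_3(t_0)}{\widehat r_3(t_0)}. \tag{3.1}$$

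Estimating a derivative takes one more order of smoothness.

**(A4)** The functions $r_1$ and $r_3$ are three times continuously differentiable near $t_0$. The factors of $K$ and $G$ have finite third absolute moments. The $\ell$th factor $g$ of $K$ is absolutely continuous, with $\int g'^2<\infty$ and $\int|v|^3|g'(v)|\,dv<\infty$.

Write $\dot K=-\partial_\ell K$. The Gaussian, Epanechnikov and triangular kernels meet all our kernel conditions.

**Theorem 3.1.** *Assume (A1)–(A4), $nh^q\to\infty$ and $nh^{q+6}\to0$. Then*

$$(nh^{q+2})^{1/2}\big(\partial_\ell\widehat r_3(t_0)-\partial_\ell r_3(t_0)\big)\xrightarrow{\mathcal L}N\big(0,\;v_3(\dot K)/f(t_0)\big). \tag{3.2}$$

*If also $r_3(t_0)\neq0$, then*

$$(nh^{q+2})^{1/2}(\widehat\xi-\xi)\xrightarrow{\mathcal L}N\left(0,\;\frac{\psi_\ell^2\,v_3(\dot K)}{9\,r_3^2(t_0)f(t_0)}\right). \tag{3.3}$$

SVZ also assume $nh^{q+2}\to\infty$. This makes the estimators consistent, but the limit laws do not need it.

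## 4 An Example: The Variances Compared

Take $G=K$. In place of $v_3(K)$ and $v_3(\dot K)$, the appendix of SVZ has, respectively,

$$v^\circ=(r_6-6r_2r_4-r_3^2+9r_2^3)\|K\|^2,\qquad \dot v^\circ=(r_6-r_3^2)\|\dot K\|^2. \tag{4.1}$$

Both formulas fail in the Normal and Half-normal model. Let $T$ be uniform on a cube with $t_0$ in its interior and $\psi_\ell\ne0$. Given $T$, let $V\sim N(0,\sigma_V^2)$ and $U\sim|N(0,\sigma_U^2)|$, where $m,\sigma_U,\sigma_V$ are smooth and positive on the closed cube. Our conditions on the model hold, $r_3\ne0$, and the fourth cumulant of $\varepsilon$ is

$$\kappa_4=r_4-3r_2^2=8(\pi-3)\sigma_U^4/\pi^2>0.$$

For the third moment, (2.2) gives

$$v_3(K)-v^\circ=6r_2\kappa_4\big(\|K\|^2-\langle K,K*K\rangle\big)+9r_2^3\|K-K*K\|^2>0.$$

The first term is nonnegative because $\|K*K\|\le\|K\|$. The second is positive because $K$ and $K*K$ have different second moments. Thus $v^\circ$ is too small for every kernel in (A1).

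For the derivative, take the Gaussian or the triangular kernel. Its Fourier transform has values in $[0,1]$, so Plancherel's identity gives $\langle\dot K,\dot K*K\rangle\ge\|\dot K*K\|^2>0$. Since $r_4\ge3r_2^2$,

$$v_3(\dot K)-\dot v^\circ=9r_2^3\|\dot K*K\|^2-6r_2r_4\langle\dot K,\dot K*K\rangle\le-9r_2^3\|\dot K*K\|^2<0.$$

Two steps in SVZ account for these differences. Their Sections A.1 and A.2 treat $\widehat r_1-r_1$ as constant over distances of order $h$, up to $o_p((nh^q)^{-1/2})+O(h^2)$. Its increments over such distances are in fact of order $(nh^q)^{-1/2}$. Their Section A.3 bounds the term linear in $\widehat r_1-r_1$ without the factor $h^{-1}$ that comes from differentiating the weights. The result for $\widehat r_2$ survives because $c_2=0$.

**Remark 4.1.** *The formulas (4.1) are limiting cases of ours. Give the first stage the bandwidth $\rho h$, that is, take $G=K_\rho$. As $\rho\to0$ we have $K*K_\rho\to K$ in $L^2$, so $v_3(K)\to v^\circ$. As $\rho\to\infty$ we have $\|\dot K*K_\rho\|\le\rho^{-q/2}\|K\|\int|\dot K|\to0$, so $v_3(\dot K)\to\dot v^\circ$.*

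## 5 Conclusions

Under the conditions above, the three local constant estimators of SVZ are asymptotically normal at the rates they announced. A moment bound at one data point and one projection suffice to prove it. The first stage does not affect the limit for the second moment. It does affect the limits for the third moment and the elasticity, so plug-in standard errors for these should be based on (2.2).

## A Appendix: Technical Details

Shift the origin so that $t_0=0$, with the constant $\psi_\ell$ keeping its original value. Put

$$N=nh^q,\qquad \tau=N^{-1/2}+h^2.$$

Throughout we assume (A1)–(A3), $N\to\infty$ and $Nh^6\to0$, which hold in both theorems. Hence $h\to0$, and both $h^3$ and $\tau^{3/2}$ are $o(N^{-1/2})$. The letter $C$ denotes constants independent of $n$.

Fix a closed ball $B$ centered at $0$ such that, on the ball of twice its radius, the smoothness conditions hold and $f$ is bounded away from zero. Since $f,r_1,r_2,r_3$ are bounded, the usual bounds on Taylor remainders about $t\in B$ hold for increments of any size, uniformly in $t$.

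For $\eta_i=\eta(T_i,Y_i)$, write $S_L[\eta]=n^{-1}\sum_iL_h(T_i)\eta_i$. A change of variables gives

$$E\,S_L[\eta]=\int L(u)E(\eta|T=hu)f(hu)\,du,\qquad 
\operatorname{Var}S_L[\eta]\le\frac CN\int L^2(u)E(\eta^2|T=hu)\,du. \tag{A.1}$$

The same formulas apply to a kernel centered at any $t\in B$. If $L\in L^2$ and $|\eta|\le C\min(1,|T-t|)$, the variance is then $o(N^{-1})$ uniformly in $t$, by dominated convergence.

### A.1 Expansion of one residual

Define the noise and bias terms of the first stage by

$$e_i=\frac1n\sum_{k\ne i}G_h(T_k-T_i)\varepsilon_k,\qquad 
b(t)=\int G(w)\{r_1(t+hw)-r_1(t)\}f(t+hw)\,dw.$$

As $G$ is even, Taylor's formula gives $b=O(h^2)$ uniformly on $B$.

Let $\delta_i=\widehat r_1(T_i)-r_1(T_i)$, so that $\widehat\varepsilon_i=\varepsilon_i-\delta_i$. The weights in $\widehat r_1(T_i)$ are nonnegative, sum to at most one, and depend only on $T_1,\dots,T_n$. By Jensen's inequality and (A2),

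$$E(\varepsilon_i^6+\delta_i^6\mid T_1,\dots,T_n)\le C. \tag{A.2}$$

**Lemma A.1.** *For $j=2,3$ and $T_i\in B$,*

$$\widehat\varepsilon_i^{\,j}=\varepsilon_i^j-j\varepsilon_i^{j-1}\,\frac{e_i+b(T_i)}{f(T_i)}+R_i,\qquad 
\sup_{t\in B}E\big(|R_i|\,\big|\,T_i=t\big)=o(N^{-1/2}).$$

*Proof.* Condition on $T_i=t\in B$ and drop the index $i$ from $\varepsilon_i,\delta_i,e_i$. In this proof $\|\cdot\|_a$ is the conditional $L^a$ norm, and all bounds are uniform in $t$. Put

$$M=\frac1n\sum_kG_h(T_k-t)\{Y_k-r_1(t)\},\qquad D=1-\frac1{nf(t)}\sum_kG_h(T_k-t).$$

The definition of $\widehat r_1$ gives $M=(1-D)f(t)\delta$, that is,

$$\delta=M/f(t)+D\delta. \tag{A.3}$$

In $M$ and $D$, the term $k=i$ has $L^2$ norm $O(N^{-1})$, and the other terms are i.i.d. Apply (A.1) to them, with $\eta$ equal to $1$, $\varepsilon$ and $r_1(T)-r_1(t)$ in turn. This gives

$$\|D\|_2=O(\tau),\qquad \|e\|_2=O(N^{-1/2}),\qquad \|M-e-b(t)\|_2=o(N^{-1/2}). \tag{A.4}$$

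In particular $\|M\|_2=O(\tau)$. Since $D$ depends only on $T_1,\dots,T_n$, (A.2) shows that $\|D\delta\|_2$ and $\|D\varepsilon^{j-1}\|_2$ are at most $C\|D\|_2$. Hence (A.3) yields

$$\|\delta\|_2=O(\tau).$$

Use (A.3) a second time, now with the Cauchy-Schwarz inequality:

$$\big\|\varepsilon^{j-1}\{\delta-M/f(t)\}\big\|_1\le\|D\varepsilon^{j-1}\|_2\,\|\delta\|_2=O(\tau^2). \tag{A.5}$$

Finally, for $j=2,3$,

$$|(\varepsilon-\delta)^j-\varepsilon^j+j\varepsilon^{j-1}\delta|\le3\delta^2(1+|\varepsilon|+|\delta|)\le3|\delta|^{3/2}(1+|\varepsilon|+|\delta|)^{3/2}.$$

By Hölder's inequality with exponents $4/3$ and $4$, and by (A.2), the right side has conditional mean at most $C\|\delta\|_2^{3/2}=O(\tau^{3/2})=o(N^{-1/2})$. Together with (A.5) and the last bound in (A.4), this proves the lemma. ∎

### A.2 Averaging the residuals

**Lemma A.2.** *Let $j\in\{2,3\}$. Let $(L,s)=(K,2)$ or, under (A4), $(L,s)=(\dot K,3)$. Then*

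$$S_L[\widehat\varepsilon^{\,j}-r_j(T)]=\Gamma_j(L)+O_p(h^s)+o_p(N^{-1/2}), \tag{A.6}$$

*where $\Gamma_j(L)=S_L[\varepsilon^j-r_j(T)]-c_j(0)S_{L*G}[\varepsilon]$. Moreover, $N^{1/2}\Gamma_j(L)$ converges in law to a centered normal variable with variance $f(0)v_j(L)$.*

*Proof.* In both cases $L\in L^1\cap L^2$ and $\int|u|^s|L(u)|\,du<\infty$. By (A.2), the terms of $S_L[\widehat\varepsilon^{\,j}-\varepsilon^j]$ with $T_i\notin B$ have total expected absolute value at most $C\int_{hu\notin B}|L(u)|\,du=O(h^s)$. Apply Lemma A.1 to the other terms, noting that $E|L_h(T)|\le C$. With $a_i=jL_h(T_i)\varepsilon_i^{j-1}1_B(T_i)/f(T_i)$, we get

$$S_L[\widehat\varepsilon^{\,j}-\varepsilon^j]=-\frac1n\sum_ia_ib(T_i)-\frac1n\sum_ia_ie_i+O_p(h^s)+o_p(N^{-1/2}).$$

*The bias term.* By (A.1), the first average has variance $O(h^4/N)$ and mean

$$\int_{hu\in B}L(u)\,c_j(hu)\,b(hu)\,du=O(h^2).$$

This suffices when $s=2$. Under (A4), Taylor's formula gives $b=h^2\beta+O(h^3)$ uniformly on $B$, where

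$$\beta=\sum_{\nu=1}^q\big(\partial_\nu r_1\,\partial_\nu f+\tfrac12f\,\partial_\nu^2r_1\big)\int w_\nu^2G(w)\,dw$$

is Lipschitz on $B$. Thus $c_j(hu)b(hu)=h^2c_j(0)\beta(0)+O(h^3(1+|u|))$ for $hu\in B$. The constant term integrates to zero against the odd function $\dot K$, so the mean is $O(h^3)$ when $s=3$.

*The noise term.* The second average is $n^{-2}\sum_{i\ne k}H_{ik}$, where $H_{ik}=a_iG_h(T_k-T_i)\varepsilon_k$. We have $EH_{ik}^2=O(h^{-2q})$ and $E(H_{ik}|T_i,Y_i)=0$. Conditioning on the other observation, the density cancels:

$$E(H_{ik}|T_k,Y_k)=\varepsilon_k\int_BL_h(t)c_j(t)G_h(T_k-t)\,dt=(\widetilde L*G)_h(T_k)\,\varepsilon_k,$$

where $\widetilde L(u)=L(u)c_j(hu)1_B(hu)$. The differences $H_{ik}-E(H_{ik}|T_k,Y_k)$ have mean zero given either observation. Two of them are therefore uncorrelated unless they have the same index set $\{i,k\}$, and their sum has second moment $O(n^2h^{-2q})$. It follows that

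$$\frac1n\sum_ia_ie_i=\frac{n-1}n\,S_{\widetilde L*G}[\varepsilon]+O_p(N^{-1}).$$

By dominated convergence, $\frac{n-1}n\widetilde L\to c_j(0)L$ in $L^2$. Convolution with $G$ does not increase the $L^2$ norm. By (A.1), the last display thus equals $c_j(0)S_{L*G}[\varepsilon]+o_p(N^{-1/2})$. This proves (A.6).

*The limit.* We have $N^{1/2}\Gamma_j(L)=N^{-1/2}\sum_i\zeta_i$, where the $\zeta_i$ are i.i.d. copies of the centered variable

$$\zeta=L(T/h)\{\varepsilon^j-r_j(T)\}-c_j(0)(L*G)(T/h)\,\varepsilon.$$

Expanding the square and using dominated convergence, the variance $h^{-q}E\zeta^2$ tends to $f(0)v_j(L)$. Put $\Lambda=|L|+|L*G|\in L^2$. By (A2), $E(|\zeta|^{7/3}|T=hu)\le C\Lambda(u)^{7/3}$. Hence, for each $\lambda>0$,

$$h^{-q}E\big[\zeta^2\,1\{|\zeta|>\lambda N^{1/2}\}\big]\le C\int\Lambda^2\min\Big\{1,\Big(\frac{\Lambda}{\lambda N^{1/2}}\Big)^{1/3}\Big\}\,du\to0.$$

This is Lindeberg's condition, and the central limit theorem applies. ∎

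### A.3 Asymptotic normality of $\widehat r_2$ and $\widehat r_3$

By (2.1),

$$S_K[1]\,\{\widehat r_j(0)-r_j(0)\}=S_K[\widehat\varepsilon^{\,j}-r_j(T)]+S_K[r_j(T)-r_j(0)].$$

By (A.1), $S_K[1]=f(0)+O_p(\tau)$, and the last term has mean $O(h^2)$ and variance $o(N^{-1})$. Lemma A.2 then gives

$$\widehat r_j(0)-r_j(0)=\Gamma_j(K)/f(0)+O_p(h^2)+o_p(N^{-1/2})=O_p(\tau). \tag{A.7}$$

When $Nh^4\to0$, this proves Theorem 2.1. ∎

### A.4 Asymptotic normality of $\widehat\xi$

Work on the event $S_K[1]>0$, whose probability tends to one. Since $T$ has a density, $\partial_\ell\widehat r_3(0)$ exists almost surely there. The quotient rule gives

$$hS_K[1]\,\partial_\ell\widehat r_3(0)=S_{\dot K}[\widehat\varepsilon^{\,3}-r_3(T)]+S_{\dot K}[r_3(T)-r_3(0)]-\{\widehat r_3(0)-r_3(0)\}S_{\dot K}[1].$$

The first term is $\Gamma_3(\dot K)+o_p(N^{-1/2})$, by Lemma A.2.

The second term has variance $o(N^{-1})$. To find its mean, write

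$$\{r_3(t)-r_3(0)\}f(t)=f(0)\nabla r_3(0)\cdot t+Q(t)+O(|t|^3),$$

where $Q$ is a quadratic form. We have $\int Q\dot K=0$ because $\dot K$ is odd, and $\int u_\nu\dot K(u)\,du=1\{\nu=\ell\}$ by integration by parts. The mean is therefore $hf(0)\partial_\ell r_3(0)+O(h^3)$. Since $h\tau=o(N^{-1/2})$, the second term equals $hS_K[1]\,\partial_\ell r_3(0)+o_p(N^{-1/2})$.

In the third term, $S_{\dot K}[1]=O_p(h+N^{-1/2})$ by (A.1), because $\int\dot K=0$. By (A.7), this term is $O_p(\tau h+\tau N^{-1/2})=o_p(N^{-1/2})$.

Collecting the three terms, we obtain

$$h\{\partial_\ell\widehat r_3(0)-\partial_\ell r_3(0)\}=\Gamma_3(\dot K)/f(0)+o_p(N^{-1/2}),$$

and Lemma A.2 gives (3.2). Finally, with all functions evaluated at $0$,

$$\widehat\xi-\xi=\frac{\psi_\ell}{3\widehat r_3}\Big\{(\partial_\ell\widehat r_3-\partial_\ell r_3)-\frac{\partial_\ell r_3}{r_3}(\widehat r_3-r_3)\Big\}.$$

By (A.7), $\widehat r_3\to r_3\ne0$ in probability and $N^{1/2}h(\widehat r_3-r_3)=o_p(1)$. Slutsky's lemma gives (3.3), which completes the proof of Theorem 3.1. ∎
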